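# On the Universal Reliability of Minimax Layers: a Short Proof by Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimax layer is a prediction band placed around a linear regression model fitted by the $L_\infty$ criterion. Garatti, Campi and Carè proved that its reliability, and that of the thinner layers defined by the smaller residuals, has a Beta distribution that does not depend on the source of the data. Their theorem concerns $q$ regressors and $N\ge q+1$ independent, identically distributed observations with a density, and it assumes that no nontrivial combination of the regressors vanishes on a set of positive Lebesgue measure. In this paper we give a short, self-contained proof under the same assumptions. A dimension count and one perturbation of the optimal parameter replace the theorems of Haar and Helly and the analysis of support observations. A ranking argument then compares the reliabilities directly with uniform order statistics, so that no moment has to be evaluated. The same argument gives the joint distribution of the reliabilities of all the layers.

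*Key words:* Interval prediction, Minimax regression, Scenario approach, Order statistics, Exchangeability

## 1 Introduction

An Interval Predictor Model (IPM) answers an input $\boldsymbol x\in\mathbb R^p$ with an interval $I(\boldsymbol x)$ meant to contain the output $y\in\mathbb R$. Following [1], we consider IPMs built from data of the following kind.

**Assumption 1 (independent sampling)** *The observations $(\boldsymbol x_t,y_t)$, $t=1,2,\dots$, are independent and have a common distribution $\mathbb P$.* ∗

The *reliability* of an IPM is $\mathbb P\{y\in I(\boldsymbol x)\}$. If the IPM is built from $N$ observations, its reliability is a random variable, whose distribution normally depends on $\mathbb P$. Garatti, Campi and Carè [2] showed that *minimax layers* are an exception. When $\mathbb P$ has a density, the $q$ regressors are not redundant (Condition 2 below) and $N\ge q+1$, the reliability of the $\ell$-th layer has the Beta distribution with parameters $(N-q-\ell+1,\;q+\ell)$.

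### 1.1 The result of this paper

We prove this theorem, for every $\ell$ and with no added assumption, by a simpler argument. There are three simplifications.

1. *Ties are excluded before optimizing.* A dimension count limits the coincidences among the residuals for all parameter values at once. It replaces the use of Helly's theorem in [2], as well as three separate zero-probability arguments concerning active observations, exact fits and non-degeneracy.

2. *One perturbation describes the optimum.* It is applied to a minimizer with as few active observations as possible. It shows that the minimizer is unique, that at least $q+1$ observations are active, and that the other observations can be dropped. Neither Haar's theorem nor the notion of an observation of support is needed.

3. *Nothing is computed.* Each moment of the reliabilities is the probability of an event concerning a random ranking. The same event gives the corresponding moment of uniform order statistics. No subsets are counted and no Beta integral is evaluated.

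Beyond basic linear algebra and probability, the only tool is the Weierstrass approximation theorem. The last step also treats all the layers simultaneously, at no extra length.

### 1.2 Discussion on related literature

The plan of reaching the distribution through its moments is due to Campi and Garatti [3]. We retain it, together with the device, used in [2], of reading a moment as the probability that several additional observations are all predicted correctly.

The most economical version of that plan known to us is Calafiore's [5, Theorem 4.1 and Corollary 4.5]. It gives the Beta law for any rule equipped with a "boundary" of constant size that satisfies two axioms, called equivalence and projectivity. The moments are evaluated as ratios of binomial coefficients and matched with those of the Beta law. For minimax layers, the axioms and the size of the boundary still have to be established, and this is the kind of work that occupies the first half of the proof in [2]. Items 1 and 2 shorten that work, while item 3 removes both the abstract framework and the evaluation.

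The joint distribution that we obtain is not new. Carè, Garatti and Campi [4] proved that, in non-degenerate convex min-max problems, the risks of the empirical costs have an ordered Dirichlet distribution. This gives the joint law of the layers once the ties among the residuals are understood. Uniform order statistics go back, in this role, to Wilks' tolerance limits [7], and they describe worst-case risk bounds in [6]. Ranking new observations together with old ones after refitting is the basic operation of conformal prediction [8]. Finally, our perturbation is a variant of the classical uniqueness argument of Chebyshev approximation [9,10].

The contribution of this paper is therefore the proof. None of the results of [1–10] is used in it.

### 1.3 Structure of the paper

Section 2 defines the layers. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in Appendix A.

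## 2 Minimax layer IPMs

Let $f=[f_1\ \cdots\ f_q]^T$ be a vector of $q\ge1$ measurable regressor functions on $\mathbb R^p$. For $\theta\in\mathbb R^q$, the residual of observation $t$ is
$$r_t(\theta)=y_t-f(\boldsymbol x_t)^T\theta .$$
The minimax problem with $M$ observations is
$$\min_{\theta\in\mathbb R^q}\ \max_{t=1,\dots,M}|r_t(\theta)|. \tag{1}$$
A minimizer exists, because (1) asks for a point of a subspace of $\mathbb R^M$ nearest to $(y_1,\dots,y_M)$ in the maximum norm. An index $t$ is *active* at a minimizer if $|r_t|$ attains the maximum there.

### 2.1 The $\ell$-th layer and its reliability

Let $\theta^*$ solve (1) with $M=N$, and let $h_1^*>h_2^*>\dots>h_n^*$ be the distinct values among $|r_1(\theta^*)|,\dots,|r_N(\theta^*)|$. The *$\ell$-th layer* is the IPM
$$\hat I_\ell(\boldsymbol x)=\big[f(\boldsymbol x)^T\theta^*-h_\ell^*,\ f(\boldsymbol x)^T\theta^*+h_\ell^*\big].$$
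Its reliability is
$$\eta_\ell=\mathbb P\big\{(\boldsymbol x,y):\ |y-f(\boldsymbol x)^T\theta^*|\le h_\ell^*\big\}.$$

### 2.2 Notation

We write $\mathbb P^N$ for the distribution of the first $N$ observations. The variables $U_1,U_2,\dots$ are independent and uniform on $[0,1]$, and $U_{(1)}>\dots>U_{(N)}$ are the first $N$ of them in *decreasing* order.

## 3 The Universal Reliability of Minimax Layers

We work under the two conditions of [2].

**Condition 1** *$\mathbb P$ has a density on $\mathbb R^{p+1}$.* ∗

**Condition 2** *For each $\theta\ne0$, the set $\{\boldsymbol x: f(\boldsymbol x)^T\theta=0\}$ has Lebesgue measure zero.* ∗

### 3.1 Uniqueness and structure of the solution

The next proposition, proved in Appendix A.1, contains all that is needed about problem (1).

**Proposition 1** *Let $M\ge q+1$, and let Assumption 1 and Conditions 1 and 2 hold. With probability 1, problem (1) has a minimizer $\theta_M$, with optimal value $h$ and set of active indexes $A$, such that:*

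*(i) $A$ has exactly $q+1$ elements, and the values $|r_t(\theta_M)|$, $t\notin A$, are all different;*

*(ii) for every $\theta\neq\theta_M$ there is a $t\in A$ with $|r_t(\theta)|>h$.* ∗

By (ii), $\theta_M$ is the only minimizer, and it remains the only minimizer if any observations outside $A$ are deleted.¹ By (i) with $M=N$, there are $n=N-q$ layers, and

$$h_\ell^*\ \text{ is the }(q+\ell)\text{-th largest of }\ |r_1(\theta^*)|,\dots,|r_N(\theta^*)|,\ \text{ counting repetitions.} \tag{2}$$

¹ Uniqueness also gives measurability. Indeed, $\theta_M$ lies in a given closed ball exactly when the infimum of the objective over the ball equals its infimum over $\mathbb R^q$, and both infima can be taken over countable sets.

### 3.2 The probability distribution of the reliabilities

**Theorem 1** *Let $N\ge q+1$, and let Assumption 1 and Conditions 1 and 2 hold. With probability 1, $\theta^*$ is unique and $n=N-q$. Moreover,*
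$$(\eta_1,\dots,\eta_{N-q})\quad\text{has the same distribution as}\quad(U_{(q+1)},\dots,U_{(N)}). \tag{3}$$
*In particular, for $\ell=1,\dots,N-q$ and $z\in[0,1]$,*
$$\mathbb P^N\{\eta_\ell\le z\}=\sum_{i=0}^{q+\ell-1}\binom Ni(1-z)^iz^{N-i}, \tag{4}$$
*whatever $\mathbb P$ and $f$ are.* ∗

The proof is in Appendix A.2. Equation (4) is Theorem 1 of [2].

Statement (3) has a simple reading. Had $\theta$ been fixed before sampling, the band through the $i$-th largest absolute residual would have reliability distributed as $U_{(i)}$. Fitting $q$ parameters merges the $q+1$ outermost bands into one, and it leaves the joint law of the bands $i=q+1,\dots,N$ unchanged.

### 3.3 An example

The proof adds new observations, refits the model, and ranks all the observations by decreasing absolute residual. A small case shows what this ranking records.

Take $q=1$, $f\equiv1$, and old outputs $0,4,10$. Then $\theta^*=5$, and the two layers are $[0,10]$ and $[4,6]$. A new output $7$ leaves the fit unchanged, and the ranking is $\{0,10\},7,4$. The new output comes after $q+1$ old ones but not after $q+2$. Correspondingly, it lies in the first layer but not in the second.

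If both $7$ and $16$ are added, the fit moves to $8$ and the ranking becomes $\{0,16\},4,10,7$. Now $7$ comes after $q+2$ old outputs, although it is outside the second layer. Thus the ranking need not locate each new observation separately. It does tell whether *all* the new observations lie in prescribed layers, and this is the event that a moment measures.

### 3.4 On the role of Conditions 1 and 2

The conditions enter the proof in three places: facts (a) and (b) of Appendix A.1, and the fact that the boundary of a layer has probability zero.

For (a), it is enough that $\mathbb P\{f(\boldsymbol x)^T\theta=0\}=0$ for every $\theta\neq0$. For the other two, it is enough that the conditional distribution of $y$ given $\boldsymbol x$ have no atoms, almost surely. Indeed, given the inputs, membership in a proper subspace determines one of the outputs from the others, while the boundary of a layer allows at most two values of $y$ for each $\boldsymbol x$. Proposition 1 and Theorem 1 therefore remain valid under these two weaker hypotheses, which do not require $\boldsymbol x$ to have a density.

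## 4 Conclusions

Under the assumptions of [2], the universal reliability of minimax layers rests on two facts. The $q+1$ largest absolute residuals are tied and determine the fit, and the ranking of the residuals is a uniformly random permutation. The first fact follows from a dimension count and a perturbation. The second permits a direct comparison with uniform random variables, which gives the distribution of all the reliabilities at once.

## A Proofs

### A.1 Proof of Proposition 1

*General position.* With probability 1:

(a) any $q$ of the vectors $f(\boldsymbol x_1),\dots,f(\boldsymbol x_M)$ are linearly independent;

(b) for every $\theta$, the numbers $|r_1(\theta)|,\dots,|r_M(\theta)|$ take at least $M-q$ distinct nonzero values.

By Conditions 1 and 2, $f(\boldsymbol x)$ falls in a given proper subspace of $\mathbb R^q$ with probability zero. By independence, each $f(\boldsymbol x_t)$ then almost surely avoids the span of any $q-1$ of the others. This gives (a).

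Let $Y=[y_1\ \cdots\ y_M]^T$, and let $F$ be the $M\times q$ matrix with rows $f(\boldsymbol x_t)^T$. If (b) fails at $\theta$, then
$$Y=F\theta+Sa,$$
where $a\in\mathbb R^{M-q-1}$ lists the distinct nonzero absolute residuals, padded with zeros, and $S$ has entries in $\{-1,0,1\}$. The matrix $[F\ S]$ has only $M-1$ columns, and there are finitely many choices of $S$. Hence, for fixed inputs, $Y$ is confined to a finite union of proper subspaces of $\mathbb R^M$. By Condition 1 and Fubini's theorem, this has probability zero.

*The perturbation.* Fix data satisfying (a) and (b). Among the minimizers, choose $\theta_M$ with the fewest active indexes. By (b), $h>0$. We claim that, for every $\theta$,
$$|r_t(\theta)|\le h\ \text{ for all }t\in A\quad\Longrightarrow\quad r_t(\theta)=r_t(\theta_M)\ \text{ for all }t\in A. \tag{A.1}$$

To see this, take a small step from $\theta_M$ towards $\theta$. The residuals outside $A$ stay in $(-h,h)$. Each residual in $A$ goes from an endpoint of $[-h,h]$ towards a point of that interval, so it either stays where it is or enters $(-h,h)$. The new point is therefore a minimizer whose active indexes lie in $A$. By the choice of $\theta_M$, all of $A$ is still active. Hence no residual in $A$ has moved, and (A.1) follows.

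If $|A|\le q$, then (a) provides a $\theta$ with $r_t(\theta)=0$ for all $t\in A$, which contradicts (A.1) since $h>0$. So $|A|\ge q+1$, and
$$\#\{\text{distinct values of }|r_t(\theta_M)|\}\ \le\ 1+M-|A|\ \le\ M-q .$$
By (b), both inequalities are equalities. This is (i).

Finally, a $\theta$ satisfying the premise of (A.1) has $f(\boldsymbol x_t)^T(\theta-\theta_M)=0$ for all $t\in A$, so $\theta=\theta_M$ by (a). This is (ii). □

### A.2 Proof of Theorem 1

Uniqueness and $n=N-q$ were noted after Proposition 1.

Fix $k\ge 1$ and $\ell_1,\dots,\ell_k\in\{1,\dots,N-q\}$, repetitions being allowed, and put $M=N+k$. Call the indexes $1,\dots,N$ *old* and the indexes $N+1,\dots,M$ *new*. A ranking of $1,\dots,M$ is *good* if, for every $j=1,\dots,k$, at least $q+\ell_j$ old indexes precede $N+j$. Let $\gamma$ be the fraction of the $M!$ rankings that are good. We show that
$$\mathbf E\big[U_{(q+\ell_1)}\cdots U_{(q+\ell_k)}\big]\;=\;\gamma\;=\;\mathbf E\big[\eta_{\ell_1}\cdots\eta_{\ell_k}\big]. \tag{A.2}$$

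*Uniform variables.* Rank the indexes by decreasing $U_t$. All rankings are equally likely, and the ranking is good exactly when $U_{N+j}<U_{(q+\ell_j)}$ for every $j$. Conditioning on $U_1,\dots,U_N$ gives the first equality.

*Layers.* Draw $M$ observations and apply Proposition 1 both to the first $N$ and to all $M$. The symbols $\theta_M$ and $A$ refer to the latter problem. Rank the indexes by decreasing $|r_t(\theta_M)|$, putting the $q+1$ tied indexes of $A$ in uniformly random order. The observations are i.i.d. and $\theta_M$ does not depend on their order, so all rankings are again equally likely. We claim that, with probability 1, the ranking is good if and only if
$$|r_{N+j}(\theta^*)|<h^*_{\ell_j},\qquad j=1,\dots,k. \tag{A.3}$$

First, each of the two statements implies that $\theta_M=\theta^*$ and that $A$ contains no new index.

- If the ranking is good, its first $q+1$ indexes, which form $A$, are old. By (ii), deleting the new observations leaves the minimizer unchanged.
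- If (A.3) holds, then $\theta^*$ attains the value $h_1^*$ on all $M$ observations, and no $\theta$ does better even on the old ones. Thus $\theta^*=\theta_M$, and by (A.3) no new index is active.

In either case, then, the ranking is by decreasing $|r_t(\theta^*)|$, and by (i) no new index takes part in a tie. In view of (2), both statements now say that, for every $j$, at least $q+\ell_j$ old absolute residuals exceed $|r_{N+j}(\theta^*)|$. This proves the claim.

Hence (A.3) has probability $\gamma$. Given the old observations, its probability is $\eta_{\ell_1}\cdots\eta_{\ell_k}$, because the new observations are independent and the boundary of a layer has probability zero by Condition 1. This gives the second equality in (A.2).

*Conclusion.* By (A.2), the two vectors in (3) give the same expectation to every polynomial. Polynomials are uniformly dense in the continuous functions on $[0,1]^{N-q}$ (Weierstrass), so the two vectors have the same distribution. Lastly, $U_{(q+\ell)}\le z$ means that at most $q+\ell-1$ of $U_1,\dots,U_N$ exceed $z$, which gives (4). □
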